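# Functional Forms That Identify Path-Specific Effects: A Converse to the Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments cannot identify a path-specific effect in the presence of a recanting witness unless the structural equations are restricted. Linearity is one restriction that works, and Avin, Shpitser and Pearl asked which others do. We answer this question for restrictions on functional form that allow some mediators to go unmeasured, so that equations may be substituted into one another. Consider any family of continuous functions on a convex open subset of $\mathbb R^d$ that contains a symmetric, cancellative, onto rule for combining two causes, such as addition. There are only two possibilities. Either one change of coordinates makes the whole family linear, and experiments identify the distribution of every path-specific effect. Or there is a binary treatment for which the recanting witness criterion remains necessary and sufficient in every Markovian graph, with independent noise terms and even with known equations. For scalar variables, no finite number of extra treatment arms removes this failure.

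## 1 Introduction

Wright's method of path coefficients assigns an effect to every directed path of a linear model [20]. Pearl defined such effects for arbitrary structural equations [16]. Avin, Shpitser and Pearl then showed that in Markovian models experiments identify them exactly when there is no *recanting witness* [2], and Shpitser extended the criterion to hidden confounding [18]. Witnesses are common, since any treatment-induced cause of both a mediator and the outcome can be one.

Linear models are unaffected by witnesses, and [2] closes by asking for other classes with this property. Several sufficient conditions are now known. They include monotonicity of a binary witness and absence of interaction [19], restrictions on the joint law of the witness's counterfactuals [17], and suitably invertible mechanisms [14, 6]. Without restrictions there are general impossibility results [3, 15], and one must be content with bounds [11].

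Restrictions such as additive noise have a weakness that linearity does not have: they depend on which variables were measured. If a mediator is left out, its equation is substituted into the next one. The result is linear if both equations were linear. It need not have additive noise if both had additive noise, as has been noted in causal discovery [4]. An investigator can rarely claim to have measured every step of a mechanism, so we ask:

> Which assumptions about functional form identify path-specific effects regardless of which mediators were measured?

For continuous families containing a symmetric combination rule (Definition 3), and trials with finitely many arms, we show that only linearity does so at all treatment levels, up to a change of coordinates. To our knowledge this is the first converse to the linear case.

### 1.1 A Motivating Example

A drug $Z\in\{0,1\}$ causes toxicity $R$. Toxicity affects an outcome $Y$ directly, and also through a supportive therapy $V$. The graph is the kite
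$$Z\to R\to V\to Y,\qquad R\to Y .$$
We want the effect through the therapy, so we block $R\to Y$. Suppose that every step of the process is known to be a sum or a square, and that the steps between $Z$ and $R$ are unmeasured. Let $U_1,U_2$ be independent fair bits, let $V=R$ and $Y=(R+V)^2$, and compare
$$M^1:\quad R=(Z+U_1)^2+U_2^2+(Z+U_1)^2+(1+U_2)^2,$$
$$M^2:\quad R=(Z+U_1)^2+U_2^2+(Z+U_2)^2+(1+U_1)^2 .$$
At $Z=1$ the two equations coincide. At $Z=0$ they differ by an exchange of $U_1$ and $U_2$. No experiment on the measured variables can therefore tell the models apart. Yet the path-specific outcome $(R_0+R_1)^2$ has mean 176 in $M^1$ and 178 in $M^2$.

Every step here is increasing and convex on the values that occur. We will see that squaring plays no special role: at suitable doses, any continuous function that is not affine causes the same failure.

### 1.2 Outline and Discussion of Our Approach

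The proof passes through a functional equation. Write $\circ$ for the rule that combines causes. The *exchange identity* for a mechanism $\psi$ is
$$\psi(x,p)\circ\psi(y,q)=\psi(x,q)\circ\psi(y,p).$$
It says that if two units have backgrounds $p$ and $q$, their combined response does not depend on which unit receives which treatment.

If the identity fails, we build two models that agree on all experiments and disagree on a path-specific effect (Section 4). The models have the same equations, whose noise terms sit at the vertices of a cube. One model randomizes the even vertices and the other the odd ones, and each arm of the trial is blind to one reflection of the cube. If the identity always holds, we construct coordinates in which every function of the family is affine (Section 5). No smoothness is assumed.

Several ideas are borrowed. Even and odd configurations with equal projections are the switching components of discrete tomography [12]. For $\psi=\circ$ the exchange identity is the bisymmetry, or medial, law, whose link to linearity is classical [1, 9]. The condition used for Theorem 5 is the term condition of universal algebra [7]. When a family contains all linear functions, one expects failure from universal approximation [10]. That reasoning does not cover families without subtraction or scaling, such as the increasing convex functions. The new step is to derive the algebraic identities from identifiability alone.

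Longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Functional Forms and Causal Models

Unless stated otherwise, variables take values in a nonempty convex open set $D\subseteq\mathbb R^d$.

**Definition 1 (functional form).** A *functional form* $\mathcal F$ is a set of continuous functions $D^n\to D$, where $n$ may vary. An *expression* is a variable, a constant in $D$, or a member of $\mathcal F$ applied to expressions.

**Definition 2 ($\mathcal F$-model).** Let $G$ be a finite dag with a root $Z$, the treatment, which ranges over a finite set $\mathcal Z\subset D$ of *arms*. An *$\mathcal F$-model* gives each other node $V$ an equation $V=t_V(Pa(V),\mathbf U_V)$. Here $t_V$ is an expression, which need not use every parent, and $\mathbf U_V$ is a finite tuple of $D$-valued background variables. The model is *Markovian* if the tuples are disjoint and all background variables are mutually independent. Their distributions are unrestricted.

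The intermediate values of $t_V$ are the unmeasured variables between $Pa(V)$ and $V$. Each is computed by one member of $\mathcal F$.

**Definition 3 (combination rule).** A *combination rule* is a binary function $\circ\in\mathcal F$ that is cancellative (injective in each argument) and onto ($D\circ D=D$). It is *symmetric* if $x\circ y=y\circ x$.

Examples are addition on $\mathbb R^d$, multiplication on $(0,\infty)$, and averaging on any $D$. We do not assume associativity.

**Definition 4 (linear form).** A *chart* is a continuous injection $H:D\to\mathbb R^d$. The form $\mathcal F$ is *linear* if there is a single chart such that every $f\in\mathcal F$ satisfies
$$H(f(x_1,\dots,x_n))=B_1H(x_1)+\dots+B_nH(x_n)+b$$
for matrices $B_i$ and a vector $b$ depending on $f$.

By invariance of domain, a chart is a homeomorphism onto an open set.

### 2.2 Experiments and Identifiability

Let $P_*$ consist of the distributions of the nodes of $G$ under all interventions that set $Z$ to an arm and set any other nodes to any values in $D$.

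**Definition 5 (identifiability).** A quantity is *identifiable* in a class of models on $G$ if any two members of the class with the same $P_*$ agree on it.

## 3 Path-Specific Effects

Fix an outcome $Y$, distinct arms $z,z^*$, and a set $g$ of edges. Edges in $g$ are *open* and the others are *blocked*. A directed path is open if all its edges are.

**Definition 6 (path-specific effect [16, 2]).** Let $V^*$ be the value of $V$ under $do(z^*)$. Put $Z^g=z$. For $V\ne Z$, define $V^g$ by evaluating the equation of $V$ at $P^g$ for each parent $P$ with $P\to V$ open, and at $P^*$ for each other parent. As in [2], to identify the *$g$-specific effect* is to identify the distribution of $Y^g$.

**Definition 7 (recanting witness [2]).** A node $R\neq Z$ is a *recanting witness* if there are an open path from $Z$ to $R$, an open path from $R$ to $Y$, and a directed path from $R$ to $Y$ that is not open.

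The next two statements are essentially known [2, 20]. We prove them in the present setting for completeness.

**Lemma 1.** *If there is no recanting witness, the $g$-specific effect is identifiable in Markovian $\mathcal F$-models, for every $\mathcal F$.*

**Theorem 1.** *If $\mathcal F$ is linear, every $g$-specific effect is identifiable in $\mathcal F$-models, even if the background variables are arbitrarily dependent.*

*Proof:* In the chart, each equation reads $H(V)=\sum_{P}B_{VP}H(P)+\epsilon_V$, where $\epsilon_V$ is a function of $\mathbf U_V$. Set all parents of $V$ by intervention, and change one of them, $P$, from $p$ to $p'$. The law of $H(V)$ is translated by $B_{VP}(H(p')-H(p))$. No probability law on $\mathbb R^d$ is invariant under a nonzero translation, so $P_*$ determines this vector. Since $H(D)$ is open, this determines $B_{VP}$ for $P\neq Z$. It also determines $B_{VZ}(H(z)-H(z^*))$. Subtracting the equations for $V^*$ from those for $V^g$ gives
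$$H(Y^g)=H(Y^*)+\sum_{Z\to V_1\to\dots\to V_n\to Y\ \text{open}}B_{YV_n}\cdots B_{V_1Z}\,(H(z)-H(z^*)).$$
The sum is a known constant, and the law of $Y^*$ is in $P_*$. □

Negative results can be reduced to a single equation.

**Definition 8 (ambiguous pair).** An *ambiguous pair* consists of two random responses $R^i_x=t^i(x,\mathbf U^i)$, $i=0,1$, given by expressions, and a binary expression $m$, such that

(i) $R^0_x$ and $R^1_x$ have the same law for every arm $x$;

(ii) $m(R^0_z,R^0_{z^*})$ and $m(R^1_z,R^1_{z^*})$ have different laws.

**Lemma 2.** *Given an ambiguous pair, and any $G$, $g$ with a recanting witness, there are two $\mathcal F$-models with the same $P_*$ in which $Y^g$ equals $m(R^0_z,R^0_{z^*})$ and $m(R^1_z,R^1_{z^*})$, respectively. They differ only at one child of $Z$, and all their other equations are deterministic.*

*Proof:* The first node $R$ after $Z$ on an open path to a witness is itself a witness. Give it the response $R^i$ in model $i$.

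Let $\pi$ be an open path from $R$ to $Y$, and let $\pi'$ be a path from $R$ to $Y$ with a blocked edge. Let $\sigma$ be the segment of $\pi'$ that contains this edge and meets $\pi$ exactly in its two endpoints. Call its last node $W$. The predecessors of $W$ on $\pi$ and on $\sigma$ are distinct: either $\sigma$ has interior nodes, which are off $\pi$, or it is a single blocked edge.

Let $W$ be $m$ applied to these two predecessors, in that order. Let each other node of $\pi$ after $R$, and each interior node of $\sigma$, copy its predecessor. Make the remaining nodes constant. Then $W^g$ receives $R^i_z$ along $\pi$ and $R^i_{z^*}$ along $\sigma$, so $Y^g$ is as claimed.

In any experiment, the nodes are the same deterministic functions of $R$ and of the assigned values in both models. By (i), the models have the same $P_*$. □

## 4 Problematic Functional Forms

In this section $\circ$ is a symmetric combination rule.

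**Definition 9 (exchange identity).** A binary expression $\psi$ satisfies the *exchange identity* if, for all $x,y,p,q\in D$,
$$\psi(x,p)\circ\psi(y,q)=\psi(x,q)\circ\psi(y,p).\tag{1}$$

We need a lemma ensuring that even and odd configurations can be told apart. Call $\gamma\in\{0,1\}^k$ even or odd according to its number of ones, $|\gamma|$.

**Lemma 3.** *Let $\bullet$ be a cancellative binary expression. For $j=1,\dots,k$ let $(a_j^0,b_j^0)\ne(a_j^1,b_j^1)$ be points of $D^2$. Bracketing from the left, put*
$$a_\gamma=a_1^{\gamma_1}\bullet\dots\bullet a_k^{\gamma_k},\qquad b_\gamma=b_1^{\gamma_1}\bullet\dots\bullet b_k^{\gamma_k}.$$
*Suppose that either*

*(a) $k=2$, $a_1^0=a_1^1$ and $b_2^0=b_2^1$; or*

*(b) $\bullet$ is strictly increasing in both arguments for some total order on $D$.*

*Then there are a binary expression $m$ and a value $y$ such that $m(a_\gamma,b_\gamma)=y$ holds for different numbers of even and of odd $\gamma$.*

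An expression as in (b) exists in two important cases. If $\circ$ is addition, take $\bullet=\circ$ with the lexicographic order. If $d=1$, take $x\bullet y=(x\circ e)\circ(e\circ y)$ for any $e\in D$. This works because a continuous cancellative rule on an interval is strictly monotone in each argument, in a direction that does not depend on the other argument.

**Theorem 2.** *Suppose (1) fails for some $\psi$ at $(x,y)=(z,z^*)$ and some $p,q$. Let $\mathcal Z=\{z,z^*\}$. If $d=1$ or $\circ$ is addition, let $\mathcal Z$ instead be any finite set containing $z$ and $z^*$. Then there is an ambiguous pair with $t^0=t^1$, whose background variables are mutually independent and take values in $\{p,q\}$.*

*Proof:* List the arms as $z_1=z,\ z_2=z^*,\ z_3,\dots,z_k$. Take $\bullet=\circ$ if $k=2$, and otherwise take $\bullet$ as in Lemma 3(b).

*Step 1: one building block for each arm.* Put
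$$s_c(x,a,b)=\psi(x,a)\circ\psi(c,b).$$
Say that $x$ is *tied* with $c$ if $s_c(x,p,q)=s_c(x,q,p)$. Since $\circ$ is symmetric, this relation is reflexive and symmetric. By hypothesis, $z$ is not tied with $z^*$.

Let $c_j=z$ if $z_j$ is tied with $z$, and let $c_j=z_j$ otherwise. Then $z_j$ is tied with $c_j$, while at least one of $z,z^*$ is not. Note that $c_1=z$ and $c_2=z^*$.

*Step 2: the equation.* Let $T$ combine $2^n$ entries, indexed by $\{0,1\}^n$, with $\circ$ along the complete binary tree. It is injective in each entry. It is also unchanged when one coordinate of all the indices is flipped, since this swaps the two subtrees at every node of one level.

Take background variables $\mathbf U=(U_\gamma)$ indexed by $\gamma\in\{0,1\}^k$, with values in $\{p,q\}$. Let $e_j$ be the $j$-th unit vector, and add indices modulo 2. Define
$$t_j(x,\mathbf U)=T\big(s_{c_j}(x,U_\gamma,U_{\gamma+e_j})\ :\ \gamma_j=0\big),$$
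where the entries are indexed by the other $k-1$ coordinates of $\gamma$, and
$$t(x,\mathbf U)=t_1(x,\mathbf U)\bullet\dots\bullet t_k(x,\mathbf U).$$

Let $\rho_i$ be the reflection that exchanges $U_\gamma$ and $U_{\gamma+e_i}$ for all $\gamma$. For $i\ne j$, the invariance of $T$ shows that $\rho_i$ leaves $t_j(x,\cdot)$ unchanged, for every $x$. The reflection $\rho_j$ leaves $t_j(z_j,\cdot)$ unchanged, because $z_j$ is tied with $c_j$. Hence
$$t(z_j,\rho_j\mathbf U)=t(z_j,\mathbf U)\qquad(j=1,\dots,k).\tag{2}$$

*Step 3: the two noise laws.* In model 0, each $U_\gamma$ with $\gamma$ even independently equals $q$ with probability $\varepsilon$ and $p$ otherwise, and each $U_\gamma$ with $\gamma$ odd equals $p$. In model 1, even and odd are interchanged. Every $\rho_j$ carries one law to the other. By (2), condition (i) of Definition 8 holds for every $\varepsilon$.

*Step 4: the disagreement.* Let $\mathbf u^\gamma$ have $q$ in position $\gamma$ and $p$ elsewhere. By Step 2, $t_j(x,\mathbf u^\gamma)$ depends on $\gamma$ only through $\gamma_j$. Since $T$ is injective in each entry, its two values differ exactly when $x$ is not tied with $c_j$. Call these values $a_j^{\gamma_j}$ for $x=z$, and $b_j^{\gamma_j}$ for $x=z^*$. By Step 1 they satisfy the hypotheses of Lemma 3, in case (a) if $k=2$ and in case (b) otherwise.

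For any real function $\phi$ on $D^2$, the difference of expectations is a polynomial in $\varepsilon$:
$$E\,\phi(R^0_z,R^0_{z^*})-E\,\phi(R^1_z,R^1_{z^*})=\varepsilon\sum_\gamma(-1)^{|\gamma|}\phi(a_\gamma,b_\gamma)+O(\varepsilon^2).\tag{3}$$
Indeed, the configuration with no $q$ has the same probability in both models, and configurations with two or more have probability $O(\varepsilon^2)$.

Take $m$ and $y$ from Lemma 3, and let $\phi$ be the indicator of $m=y$. The coefficient of $\varepsilon$ is nonzero, so condition (ii) holds for small $\varepsilon>0$. □

## 5 Main Result

It remains to understand the forms in which (1) never fails. Only short expressions need to be checked. Call $\psi(x,u)$ *basic* if it is obtained from one $f\in\mathcal F$ in either of two ways, with constants in all remaining arguments:

- $x$ and $u$ are placed in two different arguments;
- $x\circ u$ is placed in one argument.

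In particular $\circ$ is basic. Call $\psi$ *additive* in a chart $H$ if $H(\psi(x,u))$ is a function of $x$ plus a function of $u$.

**Lemma 4.** *If $\circ$ is a symmetric combination rule and every basic expression satisfies (1), there is a chart in which every basic expression is additive.*

**Lemma 5.** *If $\circ$ is a combination rule and every basic expression is additive in a chart $H$, then $\mathcal F$ is linear in that chart.*

**Theorem 3 (dichotomy).** *Let $\mathcal F$ be a functional form on a convex open set $D\subseteq\mathbb R^d$ that contains a symmetric combination rule. Exactly one of the following holds.*

*(L) $\mathcal F$ is linear. Every path-specific effect is identifiable in $\mathcal F$-models, for every graph and every choice of arms.*

*(N) There are $z,z^*\in D$ with the following property. For the arms $\{z,z^*\}$ and every $G$, $Y$, $g$, the $g$-specific effect is identifiable in Markovian $\mathcal F$-models if and only if there is no recanting witness. When there is a witness, two models with identical equations show the failure.*

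*In case (N), if $d=1$ or the rule is addition, the same holds for every finite set of arms containing $z$ and $z^*$.*

*Proof:* Suppose every basic expression satisfies (1). Then $\mathcal F$ is linear by Lemmas 4 and 5, and Theorem 1 gives (L).

Otherwise (1) fails at some $(z,z^*,p,q)$, and $z\neq z^*$ because $\circ$ is symmetric. Theorem 2 supplies an ambiguous pair for each of the stated sets of arms. Lemma 2 gives non-identifiability whenever there is a witness, and Lemma 1 gives identifiability whenever there is none.

The two cases disagree on the kite, so they exclude each other. □

The counterexamples are small. With two arms, the equation for $R$ uses four background variables and at most 23 function applications, whatever $\mathcal F$ is. The treatment levels are not exceptional either. The pairs $(z,z^*)$ at which (1) fails form an open set. If the members of $\mathcal F$ are real-analytic, the complement of this set has measure zero.

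**Corollary 1.** *Let $D=\mathbb R^d$, and let $\mathcal F$ contain addition and a function that is not affine. There are $z,z^*$ such that no trial with finitely many arms identifies any path-specific effect of $z$ versus $z^*$ that has a recanting witness, in Markovian $\mathcal F$-models.*

*Proof:* When $\circ$ is addition, (1) says that $\psi$ is additive in the identity chart. By Lemma 5 this fails for some basic $\psi$. Apply Theorem 2 and Lemma 2. □

In particular, requiring every step to be increasing, convex, smooth or polynomial does not overcome a witness when mediators are unmeasured. Nor does it suffice for each function to be linear on a scale of its own. On $(0,\infty)$, sums alone form a linear family and so do products alone, but the two together fall under (N).

### 5.1 Expected Effects and Asymmetric Rules

Applications usually ask only for $E[Y^g]-E[Y^*]$. On the real line, asking for less does not enlarge the answer.

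**Theorem 4.** *Let $D=\mathbb R$, and let $\mathcal F$ contain a symmetric combination rule that is a bijection in each argument. If $\mathcal F$ is not linear, there is a binary treatment for which $E[Y^g]-E[Y^*]$ is unidentifiable in Markovian $\mathcal F$-models, for every $G$, $g$ with a recanting witness.*

For scalar variables, symmetry can be dropped if the background variables within one equation may be dependent. Such models are still Markovian in the sense of [2].

**Theorem 5.** *Let $d=1$, and let $\mathcal F$ contain a combination rule, symmetric or not. Consider $\mathcal F$-models in which the tuples $\mathbf U_V$ are independent of one another, but each has an arbitrary joint law. If $\mathcal F$ is not linear, there are $z,z^*$ such that, for every finite set of arms containing them, a path-specific effect is identifiable in these models if and only if it has no recanting witness.*

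### 5.2 Scope of the Assumptions

Cancellation cannot simply be omitted. Let $\mathcal F$ consist of $\max$ and the continuous increasing functions on $\mathbb R$, a family that includes max-linear mechanisms in the spirit of [8]. Every equation reduces to the maximum of a function of the parents and one scalar noise term, either of which may be absent. The values of a node at two parent settings are therefore comonotone, and their joint law is determined by their marginals. Hence every path-specific effect is identifiable in Markovian models. But $\max$ is not affine in any chart.

For the finite domains of [2], case (L) has no counterpart.

**Proposition 1.** *If $D$ is a finite set with at least two elements and $\mathcal F$ contains a cancellative binary function, then no path-specific effect with a recanting witness is identifiable in Markovian $\mathcal F$-models.*

*Proof:* Let $U$ be uniform on $D$, and put $R^0_x=U$ and $R^1_x=x\circ U$. Both are uniform for every $x$.

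Multiplication by a fixed element on either side is a permutation, so its inverse is its $(|D|!-1)$-th power. Thus the two divisions, defined by $b\circ(b\backslash a)=a$ and $(a/b)\circ b=a$, are expressions. Fix $e\in D$ and put
$$m(a,b)=\big(a/(b\backslash b)\big)\circ(b\backslash e).$$
Then $m(b,b)=e$, and $m$ is injective in $a$. So $m(R^0_z,R^0_{z^*})$ always equals $e$, and $m(R^1_z,R^1_{z^*})$ never does. The proof of Lemma 2 applies unchanged. □

## 6 Conclusions

Within continuous families that contain a symmetric combination rule, and with unmeasured mediators allowed, there is no middle ground between Wright's analysis and the nonparametric one. Either the family is linear in suitable coordinates and every path-specific effect is identifiable, or for some binary treatment the recanting witness criterion is exact. In the second case, an argument for identification needs something beyond the form of the individual steps, such as an assumption that the relevant mediators have all been measured, or a restriction on the noise distributions.

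Our results concern finitely many arms. They do not settle what can be learned when a whole continuum of doses is available. Two further questions remain open: whether Theorem 5 holds with mutually independent background variables, and how to classify the forms that, like $\max$, have no cancellative rule.

## 7 Appendix: Proofs

**Proof of Lemma 1:** If there is no open path from $Z$ to $V$, then $V^g=V^*$ by induction, and we treat the two as one value. Evaluate $Y^g$ recursively from Definition 6.

Suppose this requires both $V^g$ and $V^*$ for some $V\ne Z$ that is reached from $Z$ by an open path. Since $V^g$ is required, $V$ has an open path to $Y$. The value $V^*$ is passed to $Y^g$ along some directed path. That path cannot be open, for then all its nodes would be reached from $Z$ by open paths and it would carry $V^g$. So $V$ is a witness.

Without witnesses, then, each equation is evaluated at most once, at arguments that are independent of its own background variables. The law of $Y^g$ is obtained by composing the kernels $P(V\mid do(pa(V)))$, which $P_*$ determines. □

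**Proof of Lemma 3:** In case (a), $a_\gamma$ is an injective function of $\gamma_2$ alone, and $b_\gamma$ is an injective function of $\gamma_1$ alone. Take $m=\bullet$ and $y=a_{00}\bullet b_{00}$. By cancellation, neither odd $\gamma$ gives the value $y$.

In case (b), choose $\delta\in\{0,1\}^k$ as follows. If $a_j^0\ne a_j^1$, let $\delta_j$ select the larger of them. Otherwise let it select the larger of $b_j^0,b_j^1$. For every $\gamma\ne\delta$, either $a_\gamma<a_\delta$, or $a_\gamma=a_\delta$ and $b_\gamma<b_\delta$.

Define $m_0(a,b)=b$ and $m_{n+1}(a,b)=m_n(a,b)\bullet a$. If $a_\gamma=a_\delta$, then $m_n(a_\gamma,b_\gamma)<m_n(a_\delta,b_\delta)$ for all $n$. If $a_\gamma<a_\delta$, then equality at one $n$ implies strict inequality at every later $n$. So each $\gamma\neq\delta$ gives equality for at most one $n$. For large $n$, the value $y=m_n(a_\delta,b_\delta)$ is attained at $\delta$ alone. □

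**Proof of Lemma 4:** We use invariance of domain and one further classical fact. A connected Hausdorff abelian topological group that is locally homeomorphic to $\mathbb R^d$ is isomorphic to $\mathbb R^d/\Lambda$ for a discrete subgroup $\Lambda$. This is the abelian case of Hilbert's fifth problem [13].

*Step 1: trees are symmetric.* For $\psi=\circ$, identity (1) reads
$$(x\circ p)\circ(y\circ q)=(x\circ q)\circ(y\circ p).$$
We claim that the tree $T$ on $2^n$ entries is invariant under all permutations. For $n=1$ this is the symmetry of $\circ$. For $n\ge2$, induction permits any permutation within each half, and the displayed law exchanges the second and fourth quarters. Conjugating a transposition between the first and second quarters by this exchange gives a transposition between the halves. These generate the symmetric group.

*Step 2: an embedding in a group.* Let $\Gamma_0$ be the abelian group with generators $[a]$, $a\in D$, and relations
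$$[a]+[b]=[c]+[w]\quad\text{whenever}\quad a\circ b=c\circ w .$$
Fix $e\in D$. We claim that $[a]=[c]$ implies $a=c$.

If $[a]=[c]$, then $[a]+[e]-[c]-[e]$ is a finite sum of relators in the free abelian group. So there are equalities $a_i\circ b_i=c_i\circ w_i$ for which the lists
$$a,e,c_1,w_1,c_2,w_2,\dots\qquad\text{and}\qquad c,e,a_1,b_1,a_2,b_2,\dots$$
are permutations of each other. Append trivial equalities until the length is a power of two. By Step 1, $T$ has the same value on both lists. Combining adjacent entries gives
$$T(a\circ e,\ c_1\circ w_1,\ \dots)=T(c\circ e,\ a_1\circ b_1,\ \dots).$$
All entries after the first agree. Cancellation gives $a\circ e=c\circ e$, and hence $a=c$.

Put $h(a)=[a]-[e]$, and let $\Gamma$ be the subgroup generated by $h(D)$. Then $h$ is injective, $h(e)=0$, and
$$a\circ b=c\circ w\ \Longrightarrow\ h(a)+h(b)=h(c)+h(w).\tag{4}$$

*Step 3: a topology on $\Gamma$.* The map $(c,w)\mapsto(c,c\circ w)$ is a continuous injection of $D^2$ into itself, so it is a homeomorphism onto an open set. On that set the solution $w=c\backslash v$ of $c\circ w=v$ is continuous in $(c,v)$. By (4), whenever the divisions are defined,
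$$h(a)-h(c)=h\big(c\backslash(a\circ e)\big),\qquad h(c)+h(w)=h\big(e\backslash(c\circ w)\big).\tag{5}$$

Take the sets $h(N)$, with $N$ a neighborhood of $e$, as a neighborhood base at $0$. The first formula in (5), near $a=c=e$, shows that each $h(N)$ contains some $h(N')-h(N')$. This therefore defines a group topology on $\Gamma$. It is Hausdorff because $h$ is injective.

The first formula, with $a$ near a fixed $c$, shows that $h$ is continuous at $c$. The second, with $w$ near $e$, shows that $h$ maps neighborhoods of $c$ to neighborhoods of $h(c)$. Thus $h$ is a homeomorphism onto an open subset of $\Gamma$. So $\Gamma$ is locally homeomorphic to $\mathbb R^d$. It is connected because it is generated by a connected set containing $0$. Hence $\Gamma\cong\mathbb R^d/\Lambda$.

*Step 4: the chart.* Since $D$ is convex, $h$ lifts to a continuous map $H:D\to\mathbb R^d$. It is injective because $h$ is. For basic $\psi$, (1) and (4) give
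$$H(\psi(x,p))+H(\psi(y,q))-H(\psi(x,q))-H(\psi(y,p))\in\Lambda .$$
The left side is continuous on the connected set $D^4$ and vanishes when $p=q$. Since $\Lambda$ is discrete, it vanishes everywhere. This says that $\psi$ is additive in $H$. □

**Proof of Lemma 5:** Write $H(x\circ u)=A(x)+B(u)$. The maps $A$ and $B$ are continuous and injective, so their images are open. Since $\circ$ is onto, $H(D)=A(D)+B(D)$.

Let $\varphi$ be obtained from some $f\in\mathcal F$ by fixing all arguments but one, and let $\Phi(H(x))=H(\varphi(x))$. The expression $\varphi(x\circ u)$ is basic. So, for $(a,b)\in A(D)\times B(D)$, the value $\Phi(a+b)$ is a function of $a$ plus a function of $b$. Consequently, for every $w\in H(D)$ and all sufficiently small $\xi,\eta\in\mathbb R^d$,
$$\Phi(w+\xi+\eta)-\Phi(w+\xi)=\Phi(w+\eta)-\Phi(w).$$
Thus $\xi\mapsto\Phi(w+\xi)-\Phi(w)$ is continuous and additive near $0$, and hence linear near $0$. So $\Phi$ is locally affine on the connected open set $H(D)$, and therefore affine.

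Finally, $f$ is additive in each pair of arguments when the others are fixed. The change in $H(f)$ caused by changing one argument is therefore independent of all the other arguments. It follows that $H(f)$ is a sum of functions of single arguments. We have just shown that each of these is affine in the chart. □

**Proof of Theorem 4:** By Lemmas 4 and 5, (1) fails for some $\psi$ at some $(z,z^*,p,q)$. It holds when $q$ is replaced by $p$. Let $q_0$ be the point of the segment from $p$ to $q$ that is nearest to $q$ among those at which it holds.

For $q'\ne q_0$ between $q_0$ and $q$, run the construction of Theorem 2 with two arms and with $q'$ in place of $q$. The four points $(a_\gamma,b_\gamma)$ form a rectangle $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ with $\alpha\ne\alpha'$ and $\beta\ne\beta'$. As $q'\to q_0$, the rectangle converges to a point.

By (3) and Lemma 2, it suffices to find $q'$ and a binary expression $m$ with
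$$m(\alpha,\beta)-m(\alpha,\beta')-m(\alpha',\beta)+m(\alpha',\beta')\ne0 .$$
The two models will then have different values of $E[Y^g]$ and the same value of $E[Y^*]$. Suppose there are no such $q'$ and $m$.

Define $S(\alpha\circ c)=\alpha'\circ c$ and $S'(\beta\circ c)=\beta'\circ c$ for $c\in\mathbb R$. These are increasing homeomorphisms of $\mathbb R$ without fixed points. By continuity of division, they converge to the identity uniformly on compact sets as $q'\to q_0$.

Fix $m$, and apply our supposition to all the expressions $m(x\circ c,\,y\circ c')$. It gives, for all real $x,y$,
$$m(x,y)-m(x,S'y)-m(Sx,y)+m(Sx,S'y)=0 .$$
By telescoping, the same holds with $S^i$ and $S'^j$ in place of $S$ and $S'$, for all integers $i,j$. The orbits of $S$ and $S'$ are unbounded in both directions, and their steps on any compact set tend to zero as $q'\to q_0$. Continuity now gives
$$m(x,y)-m(x,y')-m(x',y)+m(x',y')=0\qquad\text{for all }x,x',y,y'.$$

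So every binary expression is additive in the identity chart. By Lemma 5, $\mathcal F$ is linear, a contradiction. □

**Proof of Theorem 5:** The proof of Lemma 1 uses only independence between equations, so it applies to these models. It remains to find an ambiguous pair.

Write $x\Rightarrow y$ if, for every expression $t$ and all tuples $\mathbf u,\mathbf u'$,
$$t(x,\mathbf u)=t(x,\mathbf u')\quad\text{implies}\quad t(y,\mathbf u)=t(y,\mathbf u').$$
This relation is reflexive and transitive.

*It is also symmetric.* Suppose $x\Rightarrow y$, and fix $t$. Applying the relation to $t(\cdot,\mathbf u)\circ v$ shows that
$$t(y,\mathbf u)\circ v=S\big(t(x,\mathbf u)\circ v\big)$$
for some function $S$ on the range of $t(x,\mathbf u)\circ v$, which is an open interval. Varying $v$ shows that $S$ is continuous and strictly monotone near every point. So $S$ is injective. Cancellation then gives $y\Rightarrow x$.

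*Case 1: some $z,z^*$ are inequivalent.* Each arm $z_j$ is inequivalent to at least one of them. So there are an expression $t_j$ and tuples $\mathbf u_j^0,\mathbf u_j^1$ that give equal values at $z_j$ and unequal values at $z$ or at $z^*$. With $\bullet$ as in Lemma 3(b), put
$$R_x=t_1(x,\mathbf u_1^{\gamma_1})\bullet\dots\bullet t_k(x,\mathbf u_k^{\gamma_k}).$$
Let $\gamma$ be uniform on the even vectors in one model and on the odd vectors in the other. Flipping $\gamma_j$ leaves $R_{z_j}$ unchanged, so the two laws agree at every arm. Lemma 3 shows that the pair is ambiguous, and Lemma 2 completes this case.

*Case 2: all points are equivalent.* We show that $\mathcal F$ is then linear, contrary to hypothesis.

Let $K(x,y,w)=(x\circ y)\circ w$. Fix a subset of its arguments and two settings of that subset. As a function of the remaining arguments, the difference between the two values of $K$ vanishes everywhere or nowhere; to see this, change the remaining arguments one at a time. By continuity the difference has constant sign.

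Debreu's theorem [5] states that a continuous function of three interval-valued arguments, which depends on each of them and has this independence property, ranks points in the same way as some sum $a(x)+b(y)+c(w)$ of continuous functions. Here $a$ and $b$ are injective, because $K$ is injective in each argument. In particular, $b(D)-b(D)$ contains an interval $(-\eta,\eta)$.

Fix a binary expression $\psi$ and points $x_0,e\in D$. Put
$$\Delta(x)=a(\psi(x,u))-a(\psi(x,u')).$$
If $|\Delta(x_0)|<\eta$, choose $v,v'$ with $b(v')-b(v)=\Delta(x_0)$. Then
$$K(\psi(x,u),v,e)=K(\psi(x,u'),v',e)$$
holds at $x=x_0$, and hence at every $x$. Thus $\Delta$ is constant. Any $u,u'$ can be joined by finitely many steps of this size, so $\Delta$ is constant for all $u,u'$.

Every binary expression is therefore additive in the chart $a$, and $\mathcal F$ is linear by Lemma 5. □
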